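Claude

*Autonomous unpublished manuscript*

*Mathematics*

# The Exact Effect of Dependence on the $L_1$ Accuracy of Kernel Density Estimates

**The mean $L_1$ error of a Rosenblatt–Parzen estimate on $R^m$ with a bounded, compactly supported kernel is compared with its value for an independent sample. For conditionally independent observations, the relative difference is bounded on both sides by explicit dependence coefficients, for every sample size and every density. An asymptotic formula for the difference is found when the stationary controlling sequence is finite-valued with arbitrary memory, the density lies in $L_{3/2}$, and the smoothing coefficient satisfies $a_n\to\infty$, $n/a_n^m\to\infty$. For an irreducible controlling chain, this formula is $(na_n^m)^{-1/2}$ times an explicit integral of either sign. Analogues are proved for other stationary sequences under local correlation and regularity conditions. The case of the Bartlett kernel with $a_n=\sqrt n$ is worked out.**

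*Kernel estimate, mean integrated absolute error, conditionally independent sequence, chain dependence, Markov chain*

A basic question of nonparametric statistics is how much accuracy is lost when a density is estimated from dependent data. Kernel estimates go back to M. Rosenblatt [1] and E. Parzen [2]. For independent samples their mean $L_1$ error was evaluated by L. Devroye and L. Györfi [3] and by P. Hall and M. Wand [4]. M. Carbon, M. Hallin and L. Tran [5] studied $L_1$ convergence for stationary random fields. Upper bounds on the $L_1$ risk were obtained by J. Dedecker and F. Merlevède [6] for $\beta$-dependent sequences, and by C. Aeckerle-Willems, I. Klebanov and S. Weissmann [7] for geometrically ergodic Markov chains. Our starting point is the paper of Z. Kvatadze and B. Pharjiani [8]. They bounded the risk from above for compactly supported densities and observations controlled by a finite-valued independent sequence or Markov chain. In their bounds the controlling sequence contributes a term of order $n^{-1/4}$ or $n^{-1/2}$.

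For the $L_2$ metric more is known. There the risks for dependent and independent data differ by a sum of covariances, and this effect was analysed by P. Hall and J. Hart [9] and by P. Hall, S. Lahiri and Y. Truong [10]. The $L_1$ risk has no such decomposition. In the present paper the difference of the two $L_1$ risks is bounded for every $n$, without smoothness or tail assumptions, and its asymptotics are then found under additional conditions. We know of no earlier $L_1$ result of either kind. Our models include those of [8], though not all those of [6, 7].

**Definition 1.** A kernel is a bounded Borel function $k$ on $R^m$, possibly of variable sign, with $\int k=1$, which vanishes outside a cube $Q$ centred at the origin. For $a>0$ put
$$k_a(x)=a^mk(ax),\qquad \alpha^2=\int k^2,\qquad B_x=x+a^{-1}Q,\qquad N=n/a^m .$$

Let $\{X_j\}$ be a strictly stationary sequence in $R^m$ with marginal density $f$. Without loss of generality it is indexed by all integers. Put
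$$\hat f_n(x)=\frac1n\sum_{j=1}^nk_a(x-X_j),\qquad R_n=R_n(a)=E\int|\hat f_n-f|\,dx. \tag{1}$$
Let $\hat f_n^0$ and $R_n^0$ be the same quantities for an independent sample from $f$, and let
$$W_n=\min\Big\{R_n^0,\ E\int|\hat f_n^0-k_a*f|\,dx\Big\}.$$
Thus $|R_n-R_n^0|\le\varepsilon W_n$ implies $(1-\varepsilon)R_n^0\le R_n\le(1+\varepsilon)R_n^0$.

**Definition 2** (see [8])**.** Let $\{\xi_j,X_j\}$ be stationary, with $\xi_j$ in a standard Borel space $\Xi$. Suppose that, given the trajectory of $\{\xi_j\}$, the $X_j$ are independent and the law of $X_j$ depends on $\xi_j$ only. Then $\{X_j\}$ is called conditionally independent, with controlling sequence $\{\xi_j\}$. It is called chain-dependent if, moreover, $\{\xi_j\}$ is a finite Markov chain.

**Definition 3.** For a conditionally independent sequence put
$$q(a)=\sup_x\operatorname{ess\,sup}P(X_0\in B_x\mid\xi_0).$$
Let $\tau_n\ge0$ be the least constant such that $\operatorname{Var}\sum_{j=1}^ng(\xi_j)\le\tau_n\,n\operatorname{Var}g(\xi_0)$ for all bounded measurable $g$.

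If $\Xi$ is finite, then $q(a)\to0$ as $a\to\infty$. If the conditional laws have uniformly bounded densities, then $q(a)=O(a^{-m})$.

The asymptotic formulas below concern the regime
$$a=a_n\to\infty,\qquad N\to\infty. \tag{2}$$
With $\mathcal N$ a standard normal variable, put
$$\sigma(x)=\alpha\sqrt{f(x)},\qquad b_n(x)=\sqrt N\,(k_a*f-f)(x),$$
$$\Psi_x(z)=E|\sigma(x)\mathcal N+z|,\qquad \omega_n(x)=\frac{1}{\sigma(x)\sqrt{2\pi}}\exp\Big(-\frac{b_n^2(x)}{2\sigma^2(x)}\Big).$$
Integrals involving $\Psi_x$ or $\omega_n$ are taken over $\{f>0\}$.

When $\Xi=\{1,\dots,r\}$, let $p_s=P(\xi_0=s)>0$ and let $f_s$ be the conditional densities, so that $f=\sum_sp_sf_s$. Let $\nu_n(s)$ be the number of occurrences of $s$ among $\xi_1,\dots,\xi_n$, and put
$$d_s=\frac{\nu_n(s)}n-p_s,\qquad \eta_n=\sqrt N\sum_s|d_s|,\qquad y_n=\sqrt N\sum_sd_sf_s,\qquad v=\sum_sp_s(f_s-f)^2 .$$

**Theorem 1.** Let $\{X_j\}$ be conditionally independent. Then for all $n\ge1$ and $a>0$,
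$$|R_n-R_n^0|\le12\,(1+\tau_n)\,q(a)\,W_n. \tag{3}$$
If also $\Xi$ is finite, $\int f^{3/2}<\infty$ and (2) holds, then
$$\sqrt N\,(R_n-R_n^0)=\Lambda_n-a^{-m}\int v\,\omega_n\,dx+o\big(a^{-m}+E\min(\eta_n,\eta_n^2)\big), \tag{4}$$
where
$$\Lambda_n=\int\big[E\Psi_x(b_n(x)+y_n(x))-\Psi_x(b_n(x))\big]dx .$$

No mixing condition is imposed on the controlling sequence.

**Corollary 1.** In the first part of Theorem 1, let $m=1$, let $k$ be a symmetric density and let $f$ have compact support. Suppose that (2) holds and $(1+\tau_n)q(a_n)\to0$. Then
$$R_n\le\sqrt{\frac{a_n}n}\,\alpha\sqrt{\frac2\pi}\int\sqrt f\,dx+\frac{\beta}{2a_n^2}\|f''\|_*+o\Big(\sqrt{\frac{a_n}n}\Big). \tag{5}$$
Here $\beta=\int x^2k(x)\,dx$ and $\|f''\|_*=\sup_{h>0}\int|(f*\chi_h)''|$, where the $\chi_h$ are the dilations of a smooth compactly supported density.

The condition $(1+\tau_n)q(a_n)\to0$ holds for finite-valued independent controlling sequences and for finite irreducible chains. The bounds of [8] have $\sum_s\int\sqrt{p_sf_s}$ and $\sum_sp_s\|f_s''\|_*$ in place of $\int\sqrt f$ and $\|f''\|_*$, and contain a further positive term. They therefore follow from (5), and their leading constant can be $\sqrt r$ times larger.

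**Corollary 2.** In the second part of Theorem 1, let $f_1,\dots,f_r$ be linearly independent and let $R_n^0=O(N^{-1/2})$. Then $\Lambda_n$ lies between two positive constant multiples of $E\min(\eta_n,\eta_n^2)$, and
$$\frac{R_n}{R_n^0}\to1\quad\text{if and only if}\quad\sum_{s=1}^rE\Big|\frac{\nu_n(s)}n-p_s\Big|=o(N^{-1/2}).$$

**Theorem 2.** Let $\{X_j\}$ be chain-dependent, with an irreducible, possibly periodic, transition matrix $\mathsf P$ and arbitrary densities $f_s$. Then
$$|R_n-R_n^0|\le C\sqrt{\frac{q(a)}n}\ \text{ for all }n,a,\qquad\lim_{n\to\infty}\ \sup_{a>0}\Big|\frac{R_n(a)}{R_n^0(a)}-1\Big|=0, \tag{6}$$
where $C$ depends only on $\mathsf P$, $k$ and $Q$. If also $\int f^{3/2}<\infty$ and (2) holds, then
$$R_n-R_n^0=\frac1{\sqrt{na^m}}\Big(\int\Gamma\,\omega_n\,dx+o(1)\Big). \tag{7}$$
Here
$$\Gamma(x)=2\sum_{s,l}p_s(Z-I)_{sl}f_s(x)f_l(x),\qquad Z=(I-\mathsf P+\Pi)^{-1},$$
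and $\Pi$ is the matrix with all rows equal to $(p_1,\dots,p_r)$.

By (6), a sequence of smoothing coefficients is asymptotically optimal for such observations exactly when it is so for independent ones.

**Corollary 3.** In Theorem 2 let $m=1$, $k(x)=\frac34(1-x^2)\mathrm I_{[|x|\le1]}$ and $a_n=\sqrt n$, and let $f$ have bounded variation. Then
$$\lim_{n\to\infty}n^{3/4}(R_n-R_n^0)=\sqrt{\frac5{6\pi}}\int_{\{f>0\}}\frac{\Gamma}{\sqrt f}\,dx .$$

For this kernel and smoothing coefficient, the term that accounts for the chain in [8] has order $n^{-1/2}$.

Conditional independence can be replaced by a condition on local correlations. Write $X_j=X_0\circ T^j$ with $T$ invertible and measure-preserving. Let $\mathcal F_j=T^{-j}\mathcal F_0$ be a filtration to which $\{X_j\}$ is adapted.

**Definition 4.** Put $\kappa(a)=\sup_xP(X_0\in B_x)$. Let $\rho_j(a)$ be the least constant such that
$$\big\|\mathrm I_{[X_0\in B_x]}\big(E[g(X_j)\mid\mathcal F_0]-Eg(X_j)\big)\big\|_2\le\rho_j(a)\|g(X_0)\|_2$$
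for all $x$ and all bounded Borel $g$ vanishing outside $B_x$.

**Theorem 3.** For any such stationary sequence, all $n$ and all $a$ with $\kappa(a)<1$,
$$|R_n-R_n^0|\le\frac{2}{1-\kappa(a)}\sum_{j=1}^{n-1}\rho_j(a)\;W_n. \tag{8}$$
Suppose also that (2) holds, that $E|X_0|^{m+\epsilon}<\infty$ for some $\epsilon>0$, and that the following two conditions are met.

(A) $T$ is ergodic, and $\rho_j(a)\le c_ja^{-m}$ for $a\ge1$, where $\sum_jc_j<\infty$.

(B) For every $j\ge1$ and almost every $x$, the variable
$$H_{j,a}=E\big[k_a(x-X_0)\big(k_a(x-X_j)-k_a*f(x)\big)\mid\mathcal F_{-1}\big]$$
converges in mean as $a\to\infty$.

Then (7) holds with $\Gamma=2\sum_{j\ge1}\gamma_j$, where $\gamma_j(x)=\lim_{a\to\infty}EH_{j,a}$.

For a stationary Markov chain on an arbitrary state space, let $\lambda_j$ be the norm of $\mathsf P^j-\Pi$ in $L_2$ of the stationary law. Here $\mathsf P$ is the transition operator and $\Pi$ is the stationary mean.

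**Corollary 4.** Conditions (A) and (B) hold in both of the following cases.

(i) $\{X_j\}$ is conditionally independent with uniformly bounded conditional densities $f_\xi$, and is controlled by a Markov chain with $\sum\lambda_j<\infty$. Then $\rho_j(a)\le\lambda_jq(a)$ and $\gamma_j(x)=\operatorname{Cov}(f_{\xi_0}(x),f_{\xi_j}(x))$.

(ii) $\{X_j\}$ is itself a Markov chain with $\sum\lambda_j<\infty$ and a bounded continuous transition density, and the reversed chain has a bounded transition density. Then $\gamma_j(x)=f(x)(p^{(j)}(x,x)-f(x))$, where $p^{(j)}$ is the $j$-step transition density. Stationary Gaussian autoregression of order one is an example.

The proofs compare the two characteristic functions directly, because separate normal approximations of the two risks can have errors larger than their difference. Three known devices are used. The first is the Fourier formula for absolute moments of B. von Bahr and C.-G. Esseen [11]. The second is the expansion of a product about a power of the mean factor; see B. Roos [12] and Y. Han and J. Niles-Weed [13] for estimates related to Lemma 2. The third is the telescoping of the dependent Lindeberg method, as in [14].

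Fix $x$ and put
$$Y_j=N^{-1/2}k(a(x-X_j)),\qquad S=\sum_{j=1}^nY_j,\qquad c=\sqrt Nf(x),$$
so that $S-c=\sqrt N(\hat f_n-f)(x)$. Let $S^0$ be the same sum for an independent sample. Write
$$w_j=e^{itY_j}-1,\quad w=w_0,\quad\varphi=1+Ew,\quad u=n(1-|\varphi|^2),\quad A=A(x)=a^mP(X_0\in B_x).$$
Then $\int A\,dx=|Q|$. As $a\to\infty$ we have $\kappa(a)\to0$, and $A\to|Q|f$ at Lebesgue points, in $L_1$, and in $L_{3/2}$ if $f\in L_{3/2}$.

We have $1-|\varphi|^2=E|w|^2-|Ew|^2\le t^2EY_0^2$, and $w$ vanishes when $X_0\notin B_x$. Hence
$$(1-\kappa(a))E|w|^2\le1-|\varphi|^2,\qquad1-|\varphi|^n\le u\le\|k\|_\infty^2At^2. \tag{9}$$
Also $|\varphi|^{2n}\le e^{-u}$, so
$$\frac u{1+u}\le1-e^{-u}\le2(1-|\varphi|^n). \tag{10}$$
Under (2), at a Lebesgue point with $f(x)>0$, we have $n\operatorname{Var}Y_0\to\sigma^2$ and $\|Y_0\|_\infty\to0$. The Lindeberg theorem gives
$$e^{-itc}\varphi^n=e^{itb_n-\sigma^2t^2/2}+o(1). \tag{11}$$
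Finally, $\Psi_x''(b_n)=2\omega_n$, $|\Psi_x'|\le1$, $0<\Psi_x''\le1/\sigma$ and $|\Psi_x'''|\le1/\sigma^2$.

Constants $C$ do not depend on $n,a,x,t$ or the controlling trajectory. In pointwise arguments, $O(\cdot)$ and $o(\cdot)$ may depend on $x$ and $t$.

**Lemma 1.** Put $\mathcal L[g]=-\pi^{-1}\int_{-\infty}^\infty t^{-2}\operatorname{Re}g(t)\,dt$. Then
$$E|S-c|-E|S^0-c|=\mathcal L\big[e^{-itc}(Ee^{itS}-\varphi^n)\big], \tag{12}$$
$$\frac1\pi\int\frac{1-|\varphi|^n}{t^2}\,dt\le\inf_zE|S^0-z|\le\|k\|_\infty\sqrt A. \tag{13}$$
Consequently, if $|Ee^{itS}-\varphi^n|\le\varepsilon(1-|\varphi|^n)$ for all $t$ and $x$, then $|R_n-R_n^0|\le\varepsilon W_n$.

**Proof.** The identity $|z|=\pi^{-1}\int t^{-2}(1-\cos tz)\,dt$ and Fubini's theorem give (12). They also give the first inequality in (13), since $1-|\varphi|^n\le1-\operatorname{Re}(e^{-itz}\varphi^n)$. The second follows from $\operatorname{Var}S^0\le\|k\|_\infty^2A$. For the last assertion, take $z=c$ and $z=ES^0$ in turn and integrate in $x$. ∎

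**Lemma 2.** Let $\varphi,\delta_1,\dots,\delta_n$ be complex numbers with $|\varphi|\le1$ and $|\varphi+\delta_j|\le1$. Put $u=n(1-|\varphi|^2)$ and
$$D=\sum_j\delta_j,\qquad V=|D|^2+\sum_j|\delta_j|^2,\qquad\Delta=\prod_j(\varphi+\delta_j)-\varphi^n-\varphi^{n-1}D .$$
Then $|\Delta|\le6V/(1+u)$.

**Proof.** We may assume $V>0$. Let $F(\zeta)=\prod_j(\varphi+\zeta\delta_j)=\sum_lF_l\zeta^l$ and $\varrho^2=(1+u)/V$. For $|\zeta|=\varrho$,
$$\log|F(\zeta)|^2\le\sum_j(|\varphi+\zeta\delta_j|^2-1)\le-u+2\varrho|D|+\varrho^2\sum_j|\delta_j|^2\le-u+1+\varrho^2V=2 .$$
By Parseval's identity, $\sum_l|F_l|^2\varrho^{2l}\le e^2$. If $\varrho^2\ge4/3$, the Cauchy–Schwarz inequality gives
$$|\Delta|=\Big|\sum_{l\ge2}F_l\Big|\le e\varrho^{-2}(1-\varrho^{-2})^{-1/2}\le2e\varrho^{-2}.$$
Otherwise
$$|\Delta|\le|F(1)|+|F_0|+|F_1|\le2+e/\varrho\le(8/3+2e/\sqrt3)\varrho^{-2}.$$
Both constants are less than 6. ∎

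**Proof of Theorem 1.** Apply Lemma 2 with $\delta_j=E[w_j\mid\xi_j]-Ew$. Conditional independence and $ED=0$ give $Ee^{itS}-\varphi^n=E\Delta$. By the conditional Cauchy–Schwarz inequality and $q=q(a)\le1$,
$$E|\delta_0|^2\le qE|w|^2-|Ew|^2\le q(1-|\varphi|^2).$$
Applying the definition of $\tau_n$ to real and imaginary parts, we get $EV\le(1+\tau_n)qu$. By (10),
$$|Ee^{itS}-\varphi^n|\le12(1+\tau_n)\,q\,(1-|\varphi|^n), \tag{14}$$
and Lemma 1 gives (3).

We turn to (4). Put $L=1/\min p_s$, so that $f_s\le Lf$. Take $n$ so large that $a\ge1$ and $\kappa(a)\le1/2$. We drop the indices $n$ and $x$ from $\nu,\eta,y,b,\omega,\Psi$.

*Step 1: reduction to a fixed trajectory.* The conditional expectation of $|S-c|$ depends on the trajectory only through the frequencies $\nu$. Call it $G(\nu)$, and put $G^0=E|S^0-c|$. Let $S'$ be a sum of $n-1$ independent copies of $Y_0$. Let $Y^{(s)}$ be independent of $S'$ and have the law of $Y_0$ given $\xi_0=s$, with characteristic function $\varphi_s$. Put
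$$\ell_s=E|S'+Y^{(s)}-c|-E|S'-c|,\qquad\ell=n\sum_sd_s\ell_s .$$
Since $D=n\sum_sd_s(\varphi_s-1)$, the Fourier formula gives
$$\mathcal E:=G(\nu)-G^0-\ell=\mathcal L[e^{-itc}\Delta]. \tag{15}$$
Define $\mathcal E^*=0$ where $f=0$. Elsewhere define
$$\mathcal E^*=\Psi(b+y)-\Psi(b)-\Psi'(b)y-a^{-m}v_\nu\omega,\qquad v_\nu=\sum_s\frac{\nu(s)}n(f_s-f)^2 .$$
Put $\mu=a^{-m}+\min(\eta,\eta^2)$ and $e_n(x)=\max_\nu|\mathcal E-\mathcal E^*|/\mu$. We have $E\ell=0$, $Ey=0$ and $Ev_\nu=v$. Therefore (4) follows once we show that $\int e_n\,dx\to0$.

*Step 2: a majorant.* We have $|\varphi_s-1|\le LE|w|$. By (9),
$$(E|w|)^2\le a^{-m}A\,E|w|^2\le2a^{-m}Au/n .$$
Hence $V\le8L^2(\eta^2+a^{-m})Au$. Lemma 2 and (10) give
$$|\Delta|\le C(\eta^2+a^{-m})A\,(1-|\varphi|^n). \tag{16}$$
By (13) and (15), $|\mathcal E|\le C\mu A^{3/2}$ when $\eta\le1$.

Now let $\eta>1$. We have $|\ell_s|\le E|Y^{(s)}|\le CA\sqrt N/n$, so $|\ell|\le CA\eta$. Replacing summands one at a time gives
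$$|G(\nu)-G(\nu')|\le CA\frac{\sqrt N}n\sum_s|\nu(s)-\nu'(s)| .$$
Moreover $G^0=EG(\nu')$ for a multinomial vector $\nu'$, and $E\sum_s|\nu'(s)-np_s|\le\sqrt{rn}$. Thus $|\mathcal E|\le CA\eta$.

For all $\eta$, the bounds $|y|\le L\eta f$ and $v_\nu\le L^2f^2$, with those on $\Psi'$ and $\Psi''$, give $|\mathcal E^*|\le C\mu(f+f^{3/2})$. Altogether,
$$e_n\le C(A+A^{3/2}+f+f^{3/2}).$$
The right side converges in $L_1$, and it tends to zero almost everywhere on $\{f=0\}$. By the generalized dominated convergence theorem, it suffices to prove $e_n(x)\to0$ at a common Lebesgue point of the $f_s$ with $f(x)>0$.

Take any sequence of frequency vectors $\nu$. Passing to subsequences, we may assume that $\eta$ is bounded or that $\eta\to\infty$. In both cases we must show $\mathcal E-\mathcal E^*=o(\mu)$.

*Step 3: bounded $\eta$.* Here $\mu$ has the order of $\eta^2+a^{-m}$. Fix $t$. Since $EY^{(s)}=(\sqrt N/n)\,k_a*f_s(x)$ and $E(Y^{(s)})^2=O(1/n)$,
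$$\varphi_s-1=\frac{\sqrt N}n\big(itf_s(x)+o(1)\big).$$
Consequently $\varphi\to1$, $\max_j|\delta_j|\to0$, $\sum_j|\delta_j|^2=O(a^{-m})$, and
$$D/\varphi=ity+o(\eta),\qquad\sum_j\delta_j^2/\varphi^2=-t^2a^{-m}v_\nu+o(a^{-m}).$$
Expanding the logarithm, we obtain
$$\prod_j(1+\delta_j/\varphi)=e^{D/\varphi}\big(1+\tfrac12t^2a^{-m}v_\nu+o(a^{-m})\big).$$
The function $e^z-1-z$ has derivative $O(|z|)$ on bounded sets, so its values at $D/\varphi$ and $ity$ differ by $o(\eta^2)$. Also $e^{D/\varphi}=1+O(\eta)$ and $\eta a^{-m}=o(\eta^2+a^{-m})$. With (11), this yields
$$e^{-itc}\Delta=e^{itb-\sigma^2t^2/2}\big(e^{ity}-1-ity+\tfrac12t^2a^{-m}v_\nu\big)+o(\mu). \tag{17}$$
By (9) and (16), the left side is bounded in modulus by $\mu\min(1,t^2)$ times a constant depending on $x$. The same is true of the main term on the right. By dominated convergence, $\mathcal L$ applied to the remainder is $o(\mu)$.

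Applied to the main term, $\mathcal L$ gives exactly $\mathcal E^*$, because
$$\Psi(z)=\frac1\pi\int\frac{1-e^{-\sigma^2t^2/2}\cos tz}{t^2}\,dt,\qquad\omega=\frac1{2\pi}\int e^{-\sigma^2t^2/2}\cos tb\,dt .$$
Hence $\mathcal E=\mathcal E^*+o(\mu)$.

*Step 4: $\eta\to\infty$.* Given the trajectory, $S-c$ has mean $b+y+o(\eta)$ and variance $O(1)$. Also $|\Psi(z)-|z||\le\sigma$ for all $z$. Therefore
$$G(\nu)=\Psi(b+y)+o(\eta),\qquad G^0=\Psi(b)+O(1).$$
Next,
$$\ell_s=E\Big[Y^{(s)}\int_0^1\operatorname{sgn}(S'-c+hY^{(s)})\,dh\Big].$$
The law of $S'-c-b$ converges to that of $\sigma\mathcal N$. By Pólya's theorem, $E\operatorname{sgn}(S'-c-b+z)\to\Psi'(z)$ uniformly in $z$. Since $\|Y^{(s)}\|_\infty\to0$ and $\Psi'$ is Lipschitz,
$$\ell_s=\frac{\sqrt N}n\big(\Psi'(b)f_s(x)+o(1)\big).$$
Thus $\ell=\Psi'(b)y+o(\eta)$. As $a^{-m}v_\nu\omega=O(1)$, we get $\mathcal E-\mathcal E^*=o(\eta)=o(\mu)$. ∎

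**Proof of Corollary 1.** Under the stated conditions on $k$, $f$ and $a_n$, inequality (5) holds with $R_n^0$ in place of $R_n$ [3, Ch. 5, Theorem 1]. Compact support gives $W_n\le CN^{-1/2}\int\sqrt A=O(N^{-1/2})$. Hence (3) gives $R_n-R_n^0=o(N^{-1/2})$. ∎

**Proof of Corollary 2.** We have $\Lambda_n=E\int[\Psi(b+y)-\Psi(b)-\Psi'(b)y]\,dx$. The integrand is nonnegative and at most $C(f+f^{3/2})\min(\eta,\eta^2)$, which gives the upper bound.

By linear independence, $\int|y|\ge2\theta\eta$ for a constant $\theta>0$. Let $K_n=\{1/M\le f\le M,\ |b_n|\le M\}$. Jensen's inequality gives $\int|b_n|\le\sqrt NR_n^0=O(1)$, so $\{|b_n|>M\}$ has Lebesgue measure $O(1/M)$. We can therefore fix $M$ so that $\int_{K_n^c}f\le\theta/L$ for all $n$.

Then $\int_{K_n}|y|\ge\theta\eta$. Since $K_n$ has measure at most $M$, it follows that $\int_{K_n}y^2\ge\theta^2\eta^2/M$. For $x\in K_n$, the function $\Psi''$ is bounded below on $[-M-1,M+1]$ by a positive constant. By convexity, the integrand on $K_n$ is at least a constant multiple of
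$$\min(|y|,y^2)\ge y^2\min\{1,(LM\eta)^{-1}\}.$$
This proves the lower bound.

Now (4) reads $\sqrt N(R_n-R_n^0)=(1+o(1))\Lambda_n+O(a^{-m})$. By (11), (13) and Fatou's lemma, $\liminf\sqrt NR_n^0>0$. So $R_n/R_n^0\to1$ exactly when $E\min(\eta,\eta^2)\to0$. This is equivalent to $E\eta\to0$, because
$$\min(\eta,\eta^2)\le\eta\le h+\min(\eta,\eta^2)/h\qquad(0<h\le1).$$
∎

**Proof of Theorem 2.** We use the usual martingale decomposition. If $Eg(\xi_0)=0$, then $h=Zg$ solves $h-\mathsf Ph=g$, and
$$\sum_{j=1}^ng(\xi_j)=\sum_{j=1}^n\big(h(\xi_{j+1})-\mathsf Ph(\xi_j)\big)+h(\xi_1)-h(\xi_{n+1}). \tag{18}$$
The summands on the right are bounded stationary martingale differences with variance $2E(gh)(\xi_0)-Eg^2(\xi_0)$. Hence $\tau_n$ is bounded by a constant depending only on $\mathsf P$. By Azuma's inequality, $E\eta_n^3\le Ca^{-3m/2}$.

At a fixed $x$, the proof of (14) allows $q$ to be replaced by
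$$q_x=\max_sP(X_0\in B_x\mid\xi_0=s)\le\min\{q(a),La^{-m}A\}\le\sqrt{q(a)La^{-m}A}.$$
By (12) and (13),
$$|R_n-R_n^0|\le CN^{-1/2}\int q_x\sqrt A\,dx\le C\sqrt{q(a)/n}\int A\,dx .$$
This is the first assertion of (6).

For the second, (3) makes the relative difference as small as we wish for all $n$ and all $a\ge a_0$, once $a_0$ is large. Let $\tilde f,\tilde k$ be the Fourier transforms of $f,k$, and choose $\delta>0$ with $|\tilde f(t)|\ge1/2$ for $|t|\le\delta$. For $a\le a_0$,
$$R_n^0\ge\int|k_a*f-f|\ge\tfrac12\sup_{|t|\le\delta/a_0}|\tilde k(t)-1|>0,$$
because $\tilde k$ is entire and nonconstant. In this range the first assertion makes the relative difference $O(n^{-1/2})$, uniformly in $a$.

To prove (7), apply (18) to $g(s)=f_s(x)-f(x)$. Since $Z\Pi=\Pi Z=\Pi$, we get $a^mEy_n^2(x)\to v(x)+\Gamma(x)$. Taylor's formula, with $Ey_n=0$ and the bound on $E\eta_n^3$, gives
$$a^m\big[E\Psi_x(b_n+y_n)-\Psi_x(b_n)\big]-(v+\Gamma)\omega_n\to0$$
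wherever $f(x)>0$. Both terms are bounded in modulus by $Cf^{3/2}$. Hence $a^m\Lambda_n=\int(v+\Gamma)\omega_n\,dx+o(1)$. Since $E\eta_n^2=O(a^{-m})$, formula (4) becomes (7). ∎

**Proof of Corollary 3.** The density $f$ is bounded, so (7) applies, with $\alpha^2=3/5$. Bounded variation gives $\int|k_a*f-f|=O(1/a)$, whence $\int|b_n|=O(n^{-1/4})$. Thus $b_n\to0$ in measure. Since $|\Gamma|\omega_n\le Cf^{3/2}$, dominated convergence finishes the proof. ∎

**Proof of Theorem 3.** Put $U_0=1$ and $U_l=\exp(it(Y_1+\dots+Y_l))$. Then $U_{h-1}=1+\sum_{l=1}^{h-1}U_{l-1}w_l$, and so
$$EU_h-\varphi EU_{h-1}=\sum_{l=1}^{h-1}E\big[U_{l-1}w_l(w_h-Ew)\big].$$
Multiplying by $\varphi^{n-h}$ and summing over $h$, we obtain
$$Ee^{itS}-\varphi^n=\sum_{j=1}^{n-1}I_j,\qquad I_j=\sum_{l=1}^{n-j}\varphi^{n-l-j}E\big[U_{l-1}w_l(w_{l+j}-Ew)\big]. \tag{19}$$
The variable $U_{l-1}w_l$ is $\mathcal F_l$-measurable, has modulus $|w_l|$, and vanishes unless $X_l\in B_x$. Definition 4 extends to complex $g$ by adding the squared inequalities for the real and imaginary parts. So each expectation in $I_j$ is at most $\rho_j(a)E|w|^2$ in modulus. By (9),
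$$|I_j|\le\frac{\rho_j(a)}{1-\kappa(a)}(1-|\varphi|^2)\sum_{l=0}^{n-1}|\varphi|^l\le\frac{2\rho_j(a)}{1-\kappa(a)}(1-|\varphi|^n). \tag{20}$$
Lemma 1 now gives (8).

For the second part, fix $t$, $j$ and a Lebesgue point $x$ with $f(x)>0$ at which (B) holds for all lags. Let $H$ be the limit of $H_{j,a}$. Condition (A) gives $|\gamma_j|\le c_j\alpha^2f$ and
$$P(X_0\in B_x,\,X_j\in B_x)\le a^{-2m}A^2+\rho_j(a)a^{-m}A=O(a^{-2m}).$$
Also $w_l=itY_l+O(N^{-1})\mathrm I_{[X_l\in B_x]}$. Hence replacing $w_l(w_{l+j}-Ew)$ by $-t^2Y_l(Y_{l+j}-EY_0)$ changes $I_j$ by $O(nN^{-3/2}a^{-2m})=o(a^{-m})$. Conditioning on $\mathcal F_{l-1}$ and using (B), we find
$$a^mI_j=-\frac{t^2}n\sum_{l=1}^{n-j}E\big[M_l\,(H\circ T^l)\big]+o(1),\qquad M_l=\varphi^{n-l-j}U_{l-1}. \tag{21}$$

We have $|M_l|\le1$ and $E|M_{l+1}-M_l|\le2E|w|\to0$. For any bounded random variable $g$, summation by parts gives
$$\frac1n\Big|\sum_{l=1}^{n-j}E\big[M_l\,(g\circ T^l-g\circ T^{l+1})\big]\Big|\le\|g\|_\infty\Big(\frac2n+2E|w|\Big)\to0 .$$
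By the mean ergodic theorem, the variables $g-g\circ T$ with bounded $g$ are dense among the centred elements of $L_1(P)$. Thus $H$ may be replaced by $EH=\gamma_j(x)$ in (21).

Apply (19) and (20) to sums of $l-1$ terms, with the same $Y_j$. This gives $EU_{l-1}=\varphi^{l-1}+O(a^{-m})$, so $EM_l=\varphi^n+o(1)$ uniformly in $l$. Therefore $a^mI_j=-t^2\gamma_j\varphi^n+o(1)$.

By (20), $a^m|I_j|\le4c_j(1-|\varphi|^n)$ for large $n$. Together with (9), this permits summation over $j$ and application of $\mathcal L$. From (11) and (12) we obtain
$$a^m\big(E|S-c|-E|S^0-c|\big)-\Gamma(x)\omega_n(x)\to0. \tag{22}$$

Read $\Gamma\omega_n$ as $0$ on $\{f=0\}$. By (13), the left side of (22) is at most $C(\sqrt A+\sqrt f)$ in modulus. In particular (22) also holds almost everywhere on $\{f=0\}$.

It remains to check that $\sqrt A$ converges in $L_1$. On bounded sets this follows from $|\sqrt A-\sqrt{|Q|f}|^2\le|A-|Q|f|$. For the tails,
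$$\int_{|x|>h}\sqrt A\,dx\le\Big(\int|x|^{m+\epsilon}A\,dx\Big)^{1/2}\Big(\int_{|x|>h}|x|^{-m-\epsilon}dx\Big)^{1/2}.$$
By the moment condition, this tends to zero as $h\to\infty$, uniformly in $a\ge1$. So (22) may be integrated in $x$, which gives (7). ∎

**Proof of Corollary 4.** Work on the path space of $\{\xi_j,X_j\}$ in case (i) and of $\{X_j\}$ in case (ii), with the natural filtration. Since $\lambda_j\to0$, the shift is mixing and hence ergodic.

(i) For $g$ vanishing outside $B_x$, the function $\bar g(\xi)=\int gf_\xi$ satisfies $\|\bar g\|_2\le\sqrt{q(a)}\,\|g(X_0)\|_2$. The centred conditional expectation in Definition 4 equals $(\mathsf P^j-\Pi)\bar g(\xi_0)$. The indicator of $X_0\in B_x$ contributes another factor $\sqrt{q(a)}$. So $\rho_j(a)\le\lambda_jq(a)$, and (A) follows.

Next, $H_{j,a}$ is the conditional expectation, given $\mathcal F_{-1}$, of
$$(k_a*f_{\xi_0})(x)\,\big(k_a*f_{\xi_j}-k_a*f\big)(x).$$
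This variable is bounded uniformly in $a$. By the theorems of Lebesgue and Fubini, for almost every $x$ it converges almost surely to $f_{\xi_0}(x)(f_{\xi_j}(x)-f(x))$. This gives (B) and the value of $\gamma_j$.

(ii) Let $J$ be the operator of multiplication by the indicator of $B_x$. We must bound $\|J(\mathsf P^j-\Pi)J\|$. The Cauchy–Schwarz inequality and the bounds on the forward and backward densities show that $\|\mathsf PJ\|^2$, $\|J\mathsf P\|^2$, $\|J\mathsf PJ\|$ and $\|J\Pi J\|$ are all at most $Ca^{-m}$. This settles $j=1$. For $j\ge2$, the identity $\mathsf P^j-\Pi=\mathsf P(\mathsf P^{j-2}-\Pi)\mathsf P$ gives $\rho_j(a)\le C\lambda_{j-2}a^{-m}$. Thus (A) holds.

By induction and Scheffé's theorem, every $p^{(j)}$ is bounded and jointly continuous. Hence, for almost every $x$, $H_{j,a}$ converges boundedly to $p^{(1)}(X_{-1},x)(p^{(j)}(x,x)-f(x))$. This gives (B) and the value of $\gamma_j$. ∎

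In conclusion, we show that (3) and (8) are sharp up to absolute constants. Let $f_s$ be uniform on $[s-1,s]$, let $p_s=1/r$ with $r\ge2$, and let $\mathsf P=\lambda I+(1-\lambda)\Pi$ with $-1/(r-1)\le\lambda<1$. Take $k=\frac12\mathrm I_{[|x|\le1]}$, $Q=[-1,1]$ and $a_n=\sqrt n$.

Then $q(a_n)=2/a_n$ for $n\ge4$, and $\int|b_n|\to0$. On $(0,r)$ we have $\sigma^2=1/(2r)$ and $\Gamma=2\lambda(r-1)/((1-\lambda)r^2)$. By (11) and the boundedness of the variances, $\sqrt NR_n^0\to r\sigma\sqrt{2/\pi}$. So (7) gives
$$\frac{R_n}{R_n^0}-1=\Big(\frac{r-1}r\cdot\frac{\lambda}{1-\lambda}+o(1)\Big)q(a_n).$$
For $\lambda>0$ we have $\sum_j\rho_j(a)\le q(a)\lambda/(1-\lambda)$ and $1+\tau_n\le2/(1-\lambda)$. Hence the constant 2 in (8) cannot be replaced by a number below 1, and for $\lambda\ge1/2$ the bound (3) is attained up to an absolute factor. For $\lambda<0$ and large $n$, the dependent observations give a strictly smaller mean $L_1$ error than an independent sample of the same size.

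## REFERENCES

1. Rosenblatt M. (1956) Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.*, **27**: 832–837.
2. Parzen E. (1962) On estimation of a probability density function and mode. *Ann. Math. Statist.*, **33**: 1065–1076.
3. Devroye L., Györfi L. (1985) Nonparametric density estimation: the $L_1$ view. Wiley, New York.
4. Hall P., Wand M.P. (1988) Minimizing $L_1$ distance in nonparametric density estimation. *J. Multivariate Anal.*, **26**: 59–88.
5. Carbon M., Hallin M., Tran L.T. (1996) Kernel density estimation for random fields: the $L_1$ theory. *J. Nonparametr. Statist.*, **6**: 157–170.
6. Dedecker J., Merlevède F. (2017) Density estimation for $\tilde\beta$-dependent sequences. *Electron. J. Statist.*, **11**: 981–1021.
7. Aeckerle-Willems C., Klebanov I., Weissmann S. (2026) Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989.
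8. Kvatadze Z., Pharjiani B. (2020) Kernel estimations of the density distribution constructed by dependent observations and the accuracy of their approximation by $L_1$ metric. *Bull. Georg. Natl. Acad. Sci.*, **14**, 1.
9. Hall P., Hart J.D. (1990) Convergence rates in density estimation for data from infinite-order moving average processes. *Probab. Theory Related Fields*, **87**: 253–274.
10. Hall P., Lahiri S.N., Truong Y.K. (1995) On bandwidth choice for density estimation with dependent data. *Ann. Statist.*, **23**: 2241–2263.
11. von Bahr B., Esseen C.-G. (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, **36**: 299–303.
12. Roos B. (2010) Closeness of convolutions of probability measures. *Bernoulli*, **16**: 23–50.
13. Han Y., Niles-Weed J. (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.
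14. Bardet J.-M., Doukhan P., Lang G., Ragache N. (2008) Dependent Lindeberg central limit theorem and some applications. *ESAIM Probab. Stat.*, **12**: 154–172.
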